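# Conjugate Moment Measures from a Simplex: A Short Existence Proof for Compactly Supported Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Vesseron, Béthune and Cuturi proved that an absolutely continuous probability measure $\rho$ supported on a compact convex set can be written as $\rho=\nabla w^*\,\sharp\,\mathfrak P_w$. Here $w$ is convex, possibly infinite outside that set, $w^*$ is its conjugate, and $\mathfrak P_w\propto e^{-w}$. Their proof applies Schauder's theorem to an operator that returns Brenier potentials, so it relies on the existence, uniqueness and stability of those potentials. We give a short proof that uses no optimal transport theory and no infinite-dimensional fixed point theorem. When $\rho$ has finitely many atoms, the factorization follows from the fact that a continuous self-map of a simplex that preserves every face is onto. A uniform limit gives the general case. The argument does not need absolute continuity, and applies to every compactly supported probability measure.

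## 1 Introduction

A generative model usually has two separate parts: a noise distribution, and a map that carries noise to data. Moment measures (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016) show that one convex function can specify both. A centered probability measure that is not supported on a hyperplane is the image under $\nabla u$ of a Gibbs measure $\mathfrak P_u\propto e^{-u}$, for some convex $u$.

**Mapping with the conjugate.** Vesseron, Béthune and Cuturi (2025) observed that $\mathfrak P_u$ can be badly scaled relative to the data. They proposed to sample from $\mathfrak P_w$ and to move the samples with $\nabla w^*$ instead. Their main theorem states that a suitable $w$ exists for every absolutely continuous probability measure supported on a compact convex set. The only proof we know of is theirs, in which $w$ is a fixed point of an operator that solves an optimal transport (OT) problem at each evaluation.

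**Our Contributions.** We replace that operator by an explicit map between finite-dimensional simplices.

- After the background in §2, we list in §3.1 what the original proof requires. We state the factorization in §3.2 for any probability measure on a compact convex set with nonempty interior. This includes the original theorem, and also empirical measures.
- We record in §3.3 that, for absolutely continuous $\rho$, our potential also satisfies $\nabla w\,\sharp\,\rho=\mathfrak P_w$. We also show that the value $+\infty$ is unavoidable when $\rho$ has compact support.
- We give the complete proof in §4. Beyond basic measure theory, it uses Brouwer's theorem, the Arzelà–Ascoli theorem, and the almost everywhere differentiability of convex functions.

## 2 Background

**Convex Conjugates.** Throughout, $K\subset\mathbb R^d$ is a compact convex set with nonempty interior, and $R:=\max_{x\in K}\|x\|$. We write $\mathcal P(K)$ for the Borel probability measures on $K$, and $C(K)$ for the continuous real functions on $K$ with the uniform norm. A function $f\in C(K)$ is extended by $+\infty$ outside $K$, so that its conjugate is

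$$
f^*(y)=\max_{x\in K}\ \langle x,y\rangle-f(x),\qquad y\in\mathbb R^d. \tag{1}
$$

Two facts follow directly from (1).

**(F1)** The function $f^*$ is finite, convex and $R$-Lipschitz, and $|f^*-g^*|\le\|f-g\|_\infty$ for $f,g\in C(K)$.

**(F2)** If $f^*$ is differentiable at $y$, then $\nabla f^*(y)$ is the only maximizer in (1). Indeed, if $x$ is a maximizer, then $z\mapsto f^*(z)-\langle x,z\rangle$ attains its minimum $-f(x)$ at $z=y$, so its gradient vanishes there.

**Conjugate Moment Measures.** For a function $f$ with $0<\int e^{-f}<\infty$, let $\mathfrak P_f$ be the probability measure with density $e^{-f}/\int e^{-f}$. If $f\in C(K)$, this measure has support $K$. A finite convex function on an open convex set is differentiable Lebesgue-almost everywhere (Rockafellar, 1970, Theorem 25.5). By (F1) and (F2), we may therefore define

$$
S(f):=\nabla f^*\,\sharp\,\mathfrak P_f\in\mathcal P(K),\qquad f\in C(K),
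$$

where $\sharp$ denotes the pushforward. Adding a constant to $f$ does not change $S(f)$. Following Vesseron et al. (2025), a convex $w$ with $\nabla w^*\,\sharp\,\mathfrak P_w=\rho$ is called a *conjugate moment potential* of $\rho$.

**Cells of Prescribed Mass.** Aurenhammer et al. (1998) showed that the weights of a power diagram can be chosen so that its cells have prescribed masses under a fixed density. A known topological proof parameterizes the weights by a simplex and observes that the map from weights to masses preserves faces; see Akopyan et al. (2018, proof of Lemma 4.2) and Blagojević and Sadovek (2023, Lemmas 6.3 and 6.4). We borrow this device. Our observation is that it still works when the density itself depends on the weights, as a Gibbs measure does here.

Solving a discrete problem and passing to the limit is also a classical strategy, used for instance by McCann (1995) to construct monotone maps. For ordinary moment measures, Bonnet and Rubinstein (2026) study both finitely supported approximations and potentials restricted to a compact convex set, by variational methods.

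## 3 From Brenier Potentials to a Simplex

### 3.1 What the Original Proof Requires

Let $\rho$ be absolutely continuous with compact convex support $\Omega$. Vesseron et al. (2025) consider the operator that sends $v\in C(\Omega)$ to the normalized Brenier potential from $\rho$ to $\mathfrak P_v$. Their argument needs:

1. Brenier's theorem (Brenier, 1991) and the uniqueness of the normalized potential, to define the operator;
2. a stability theorem for potentials under weak convergence of the target, to prove that the operator is continuous;
3. Schauder's theorem, applied on a set of Lipschitz functions that is compact by Arzelà–Ascoli;
4. the inversion of $\nabla w$, to pass from $\nabla w\,\sharp\,\rho=\mathfrak P_w$ to the factorization.

We keep their restriction of the potential to a compact set, and their use of Arzelà–Ascoli. Items 1, 2 and 4 disappear, and Schauder's theorem is replaced by Brouwer's. The reason is that we only ever compute the measure $S(f)$ from the potential $f$. This direction is given by a formula, and its continuity takes a few lines to check.

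### 3.2 The Factorization on a Prescribed Domain

**Theorem 1.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\rho\in\mathcal P(K)$. There is a convex function $w$, which is $R$-Lipschitz on $K$ and equal to $+\infty$ outside $K$, such that*
$$\rho=\nabla w^*\,\sharp\,\mathfrak P_w .$$

A convex set that carries an absolutely continuous probability measure is not contained in a hyperplane, so it has nonempty interior. Taking $K=\Omega$ therefore gives Theorem 1 of Vesseron et al. (2025), with a potential of the same form as in their proof. Taking $K$ to be a large ball covers every compactly supported probability measure.

The strategy is as follows. Given points $x_1,\dots,x_n\in K$, we attach an explicit potential $w_q$ to each probability vector $q$. The measure $S(w_q)$ charges only those $x_i$ for which $q_i>0$. Its masses thus define a face-preserving self-map of the simplex, and such a map takes every value. The details are in §4.

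### 3.3 Properties of the Potential

The next two propositions are not used to prove Theorem 1. Their proofs are in Appendix A. The first recovers the transport in the opposite direction, on which the algorithms of Vesseron et al. (2025) are based.

**Proposition 1.** *If $\rho\in\mathcal P(K)$ is absolutely continuous, then any $w$ given by Theorem 1 satisfies $\nabla w\,\sharp\,\rho=\mathfrak P_w$.*

The second shows that extended values cannot be removed from the statement, either here or in the original theorem.

**Proposition 2.** *A compactly supported probability measure has no conjugate moment potential that is finite on all of $\mathbb R^d$.*

Note also that the measure $\mathfrak P_w$ of Theorem 1 has support exactly $K$. By varying $K$, we see that a compactly supported $\rho$ has infinitely many conjugate moment potentials, with distinct Gibbs measures.

## 4 Proving the Factorization

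We first prove two short lemmas. We then treat finitely supported measures, and finally pass to the limit.

### 4.1 Continuity and Surjectivity

**Lemma 1.** *If $f_k\to f$ in $C(K)$, then $S(f_k)\to S(f)$ weakly.*

*Proof.* For almost every $y$, the functions $f^*,f_1^*,f_2^*,\dots$ are all differentiable at $y$. Fix such a $y$. By (F2), the point $\nabla f_k^*(y)$ maximizes $\langle\cdot,y\rangle-f_k$ on the compact set $K$. By uniform convergence, every cluster point of this sequence maximizes $\langle\cdot,y\rangle-f$, and hence equals $\nabla f^*(y)$. Thus $\nabla f_k^*(y)\to\nabla f^*(y)$.

The densities $p_k$ of $\mathfrak P_{f_k}$ converge uniformly on $K$ to the density $p$ of $\mathfrak P_f$. For $\varphi\in C(K)$, dominated convergence gives

$$
\int_K\varphi(\nabla f_k^*(y))\,p_k(y)\,\mathrm dy\ \longrightarrow\ \int_K\varphi(\nabla f^*(y))\,p(y)\,\mathrm dy. \qquad\square
$$

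Let $\Delta:=\{q\in[0,1]^n:\sum_iq_i=1\}$. Brouwer's theorem states that every continuous map $\Delta\to\Delta$ has a fixed point. The following consequence is classical, and is a close relative of the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). We include a proof, using a map in the style of Nash (1951).

**Lemma 2.** *Let $m:\Delta\to\Delta$ be continuous, with $m_i(q)=0$ whenever $q_i=0$. Then $m$ is onto.*

*Proof.* Fix $a\in\Delta$. Set $e_i(q):=\max\{a_i-m_i(q),0\}$ and $s(q):=\sum_ie_i(q)$. The continuous self-map $q\mapsto(q+e(q))/(1+s(q))$ of $\Delta$ has a fixed point $q$, and at this point $e(q)=s(q)\,q$.

Suppose that $s(q)>0$. Then $a_i>m_i(q)$ when $q_i>0$, and $a_i\ge0=m_i(q)$ when $q_i=0$. Summing over $i$ gives $1>1$, which is absurd. Hence $s(q)=0$, so $m_i(q)\ge a_i$ for all $i$. Both vectors sum to $1$, so $m(q)=a$. $\square$

### 4.2 Proof of Theorem 1 for Finitely Supported Measures

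Let $\rho=\sum_{i=1}^na_i\delta_{x_i}$, with $a\in\Delta$ and distinct points $x_i\in K$. For $q\in\Delta$, define two functions on $K$ by

$$
u_q(y):=\ln\max_{1\le i\le n}q_i\,e^{\langle x_i,y\rangle},\qquad\quad w_q(x):=\max_{y\in K}\ \langle x,y\rangle-u_q(y). \tag{2}
$$

The function $(q,y)\mapsto u_q(y)$ is finite and continuous on the compact set $\Delta\times K$, so $q\mapsto u_q$ is continuous from $\Delta$ to $C(K)$. By (F1), each $w_q$ is convex and $R$-Lipschitz on $K$, and $q\mapsto w_q$ is continuous from $\Delta$ to $C(K)$.

Fix $y\in K$, and let $i$ attain the maximum defining $u_q(y)$. Then $q_i>0$. Since $u_q\ge\langle x_i,\cdot\rangle+\ln q_i$ on $K$, we have $w_q(x_i)\le-\ln q_i$. Therefore, for all $x\in K$,

$$
\langle x,y\rangle-w_q(x)\ \le\ u_q(y)\ =\ \langle x_i,y\rangle+\ln q_i\ \le\ \langle x_i,y\rangle-w_q(x_i).
$$

So $x_i$ is a maximizer in the definition (1) of $w_q^*(y)$. By (F2), it follows that $\nabla w_q^*(y)\in\{x_i:q_i>0\}$ for almost every $y\in K$. In other words,

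$$
S(w_q)=\sum_{i=1}^nm_i(q)\,\delta_{x_i},\qquad\text{where } m(q)\in\Delta\text{ and }m_i(q)=0\text{ whenever }q_i=0 .
$$

Each $m_i$ is continuous: apply Lemma 1 with a continuous test function equal to $1$ at $x_i$ and to $0$ at the other $x_j$. Lemma 2 now gives $q\in\Delta$ with $m(q)=a$, that is, $S(w_q)=\rho$. $\square$

### 4.3 Proof of Theorem 1 in General

Let $\rho\in\mathcal P(K)$. Partition $K$ into finitely many Borel sets of diameter at most $1/k$, and move the mass of each set to one of its points. This gives finitely supported measures $\rho_k\in\mathcal P(K)$ that converge weakly to $\rho$.

By §4.2, $\rho_k=S(w_k)$ for some convex $R$-Lipschitz function $w_k$ on $K$. After subtracting a constant, we may assume that $\min_Kw_k=0$. The sequence $(w_k)$ is then uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $K$ to a function $w$, which is again convex and $R$-Lipschitz. Along this subsequence, Lemma 1 gives

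$$
S(w)=\lim_kS(w_k)=\lim_k\rho_k=\rho .
$$

Since $K$ is convex, the extension of $w$ by $+\infty$ is convex on $\mathbb R^d$. $\square$

## 5 Conclusion

For compactly supported measures, the conjugate moment factorization follows from the continuity of $f\mapsto\nabla f^*\,\sharp\,\mathfrak P_f$ and the surjectivity of face-preserving maps of a simplex. For an empirical measure, an exact potential lies in the explicit family (2), which has one parameter per distinct sample point. The proof establishes existence only. It does not address uniqueness for a fixed $K$, measures with unbounded support, or the convergence of the iteration proposed by Vesseron et al. (2025).

## A Proofs for §3.3

### A.1 Proof of Proposition 1

Let $N$ consist of the boundary of $K$ and the interior points at which $w$ is not differentiable. This set is Lebesgue-null, so $\rho(N)=0$. Since $\rho=\nabla w^*\,\sharp\,\mathfrak P_w$, the point $x=\nabla w^*(y)$ lies in $K\setminus N$ for $\mathfrak P_w$-almost every $y$. By (F2), $x$ maximizes $\langle\cdot,y\rangle-w$ on $K$, and the first-order condition gives $\nabla w(x)=y$. Hence $\nabla w\,\sharp\,\rho=(\nabla w\circ\nabla w^*)\,\sharp\,\mathfrak P_w=\mathfrak P_w$. $\square$

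### A.2 Proof of Proposition 2

Suppose that $w:\mathbb R^d\to\mathbb R$ is convex, and that $\rho=\nabla w^*\,\sharp\,\mathfrak P_w$ has compact support $L$. The density of $\mathfrak P_w$ is positive everywhere. So for Lebesgue-almost every $y\in\mathbb R^d$, the point $x=\nabla w^*(y)$ exists and lies in $L$. Such a $y$ is a subgradient of $w$ at $x$ (Rockafellar, 1970, Theorem 23.5). But the subgradients of a finite convex function at the points of a compact set form a bounded set (Rockafellar, 1970, Theorem 24.7). A bounded set cannot contain almost every point of $\mathbb R^d$, which is a contradiction. $\square$
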